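# The Price of Heterogeneity in a Mixture of Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ samples in dimension $d$ come from a mixture of $m$ linear regressions with heterogeneity $\Delta$ and noise level $\zeta$, and that we want the best single linear model. Vardhan, Ghosh and Mazumdar bound the excess risk of least squares by $O((\zeta^2+\Delta^2)d/n)$. We determine how far any estimator can improve on this. Up to logarithmic factors, the minimax excess risk is
$$\frac{\zeta^2d+\Delta^2}{n}+\frac dn\min\Big\{\Delta^2,\ m^2\zeta^2+m^2\Delta^2\frac dn\Big\},$$
with no assumption on separation or mixing weights. The main step is a construction showing that about $\sqrt{n/d}$ components make least squares unimprovable, even when the noise is as small as $\Delta n^{-100}$. With no noise at all, we find the rate up to constants, and $n/d$ components are needed. Thus inverse-polynomial noise changes the rate by a polynomial factor.

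## I. Introduction

A learner who pools data from several sub-populations often wants one model for all of them. Least squares treats the differences between sub-populations as extra noise, and pays for them in each of the $d$ coordinates. But these differences have structure: when the noise is small, the data lie close to a few hyperplanes. This paper asks how much that structure is worth.

We use the mixture of hyperplanes of [1, Section IV]. A sample is
$$y=\langle w,x\rangle+\xi,\qquad x\sim\mathcal N(0,\nu^2I_d),\qquad \Pr(w=w_j^\star)=a_j\quad(j\in[m]),$$
where $x,w,\xi$ are independent and $\xi$ is centered and $\zeta^2$-sub-Gaussian. The population risk $F(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$ is minimized at $w^\star=\sum_ja_jw_j^\star$, and $F(w)-F(w^\star)=\frac{\nu^2}2\|w-w^\star\|^2$.

**Definition I.1** (Minimax excess risk). Consider all such mixtures with at most $m$ components and $\nu\max_{j,j'}\|w_j^\star-w_{j'}^\star\|\le\Delta$. Let $\mathcal E=\mathcal E(n,d,m,\Delta,\zeta)$ be the infimum of those $r$ for which some estimator, given $n$ samples from any of these mixtures, has $F(\hat w)-F(w^\star)\le r$ with probability at least $0.99$.

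By rescaling, we take $\nu=1$. The bound of [1] gives $\mathcal E\lesssim(\zeta^2+\Delta^2)d/n$. It is compared there with the lower bound $\zeta^2d/n$ for one hyperplane, which leaves open whether the term $\Delta^2d/n$ is necessary.

### A. Summary of Contributions

**A lower bound that survives very small noise:** Components of weight below $d/n$ cannot be recovered, and together they can have weight of order $md/n$. Without noise their samples can be set apart and averaged, at a cost of only $\Delta^2md^2/n^2$. In Section III we show that with inverse-polynomial noise they can shift $w^\star$ by nearly their total weight times $\Delta$, in a direction that no estimator can find. The cost becomes $\Delta^2m^2d^2/n^2$, until it reaches the least squares bound.

**A matching estimator:** In Section IV we cover most of the data by $m$ thin slabs and apply Stein's identity to a Lipschitz function built from the slabs. This never requires assigning samples to components.

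**The range where least squares is optimal:** Together these results give the minimax rate in all five parameters (Section II). They show when the bound of [1] can be improved, and by how much.

### B. Other related work

Most work on mixed linear regression concerns the components or the density. Minimax rates for two components appear in [2], and EM for many separated components is analyzed in [3]. Without separation, the joint law can be learned in total variation in polynomial time [4]. See also [5] for nonparametric maximum likelihood and [6] for Gaussian location mixtures. These results do not give the rate for $w^\star$. To our knowledge, [1] has the best earlier upper bound on $\mathcal E$.

The closest lower bound technique is that of [7], which uses contaminated responses to match exponentially many regression models at once. There the contamination may depend arbitrarily on $x$. Ours must consist of a few linear regressions with weights independent of $x$.

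Polynomial moment matching is a standard lower bound tool [8], and using it to reduce the number of atoms of a Gaussian mixture follows [9]. The Lipschitz function in our estimator is the *width function* of Alberti, Csörnyei and Preiss [10], introduced to study non-differentiability.

*Notation:* $C,c$ are positive absolute constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$, and $\varphi=\varphi_1$. We write $[\alpha]$ for the point mass at $\alpha$, and $\mathsf h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Throughout, $m\ge2$, $\Delta>0$ and $n\ge C_0d$ for a large constant $C_0$.

## II. Minimax Rates with Mixture Data

**Theorem II.1.** *Let $\zeta>0$ and*
$$\rho=\frac{\zeta^2d+\Delta^2}{n}+\frac dn\min\Big\{\Delta^2,\ m^2\zeta^2+m^2\Delta^2\frac dn\Big\}.$$
*Then*
$$\frac{\rho}{\log^C(n+\Delta/\zeta)}\lesssim\mathcal E\lesssim\rho\log^4n.$$
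*The lower bound holds even if the noise is known to be $\mathcal N(0,\zeta^2)$.*

**Corollary II.2.** *Suppose $\Delta n^{-K}\le\zeta\le\Delta$ for a fixed $K$, and let $m_\star=\min\{\Delta/\zeta,\sqrt{n/d}\}$. Up to powers of $\log n$, the ratio of $\mathcal E$ to the least squares bound is*
$$\min\{1,\ 1/d+(m/m_\star)^2\}.$$

**Discussion:** Least squares is optimal up to logarithms once $m\ge m_\star$. At $m=\sqrt{n/d}$ the mixture has only about $\sqrt{nd}$ parameters, far fewer than the number of samples when $n\gg d$.

At the other extreme, let $m$ be bounded. Then $\rho$ has the homogeneous order $\zeta^2d/n$ exactly when $\Delta\lesssim\zeta\min\{\sqrt d,\sqrt{n/d}\}$. The sufficient condition in [1] is $\Delta\le\zeta$.

The factor lost in the lower bound must depend on $\zeta$, because the noiseless rate is different.

**Theorem II.3.** *If $\zeta=0$, then*
$$\mathcal E\asymp\frac{\Delta^2}n+\frac dn\min\Big\{\Delta^2,\ m\Delta^2\frac dn\Big\}.$$

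*Remark II.4.* Take $n=d^2$ and $m=\lceil\sqrt d\rceil$. The rate is $\Delta^2d^{-3/2}$ at $\zeta=0$. At $\zeta=\Delta n^{-100}$ it is $\Delta^2d^{-1}$ up to logarithms.

*Remark II.5.* The exponent $C$ in Theorem II.1 is large and has not been optimized. Our estimators use exhaustive search and the Gaussian design.

## III. A Hard Mixture

Fix a large constant $L_0$, and put
$$L=\lceil L_0+2\log(n+\Delta/\zeta)\rceil,\qquad \eta=e^{-L}.$$
Then $n\le e^{L/2}$ and $\eta\le\zeta/\Delta$. A quantity is *negligible* if it is at most $L^C\eta$, and hence at most $1/(nL^3)$. For functions on $\mathbb R$, $f\approx g$ means that $\|f-g\|_{L^1}$ is negligible.

### A. Block mixtures

Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. Take finitely supported probability measures $\lambda_0,\lambda$ on the ball of radius $2L$, with $\lambda_0$ supported in $\operatorname{span}(e_1,e_2)$ and $\int\alpha_3\,d\lambda=0$.

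Draw $u$ uniformly from a fixed $\frac12$-separated set of at least $e^{cd}$ unit vectors. Draw independent $g_{jk}\sim\mathcal N(0,I_d/d)$ for $j\in[M]$ and $k\in[3]$. Each sample chooses a uniform *block* $j$ and a point $\alpha\sim(1-\varepsilon)\lambda_0+\varepsilon\lambda$, and uses the regressor
$$w=\alpha_0u+\alpha_1g_{j1}+\alpha_2g_{j2}+\alpha_3g_{j3}.$$
Let $W=(g_{j1},g_{j2})_{j\in[M]}$. Then $w^\star$ is $\mu u$ plus a function of $W$, where $\mu=\varepsilon\int\alpha_0\,d\lambda$.

**Proposition III.1.** *Let $d\ge L^{10}$, $M\le n$ and $\eta\le\sigma\le1$. Sample from a block mixture with at most $m$ components, using covariates uniform on the sphere of radius $\sqrt d$ and noise $\mathcal N(0,\sigma^2)$.*

*Let $\mathcal F_i$ be a function of $u$, the $g_{jk}$ and the randomness of the first $i-1$ samples, which determines $u$, $W$ and those samples. Let $P_i$ be the density of $y_i$ given $(x_i,\mathcal F_i)$. Suppose there are densities $Q_i$, depending only on $(x_i,W)$, with*
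$$\mathbb E\,\mathsf h^2(P_i,Q_i)\le d/(nL^2)\qquad(i\in[n]).$$
*Then $\mathcal E\gtrsim\mu^2\min\{\Delta^2/L^2,\zeta^2/\sigma^2\}$.*

### B. Hiding a shift inside a block

A block sees the covariate through $X=(s,t_1,t_2,t_3)$, where $s=\langle u,x\rangle$ and $t_k=\langle g_{jk},x\rangle$. Earlier samples reveal a small part of $g_{j3}$. We therefore define a *state* to be
$$\omega=(s,t_1,t_2,\bar t,v),\qquad 1-L^{-4}\le v\le1,$$
and in this state we let $t_3\sim\mathcal N(\bar t,v)$. The state is *good* if $|s|,|t_1|,|t_2|\le L$ and $|\bar t|\le1/L$.

Let $\mathbb E_{s,v}$ average over independent $t_1,t_2\sim\mathcal N(0,1)$ and $\bar t\sim\mathcal N(0,1-v)$. Put
$$p^\lambda_\omega(y)=\int\mathbb E_{t_3}\varphi_\eta(y-\langle\alpha,X\rangle)\,d\lambda(\alpha),\qquad q(y)=\varphi_L(y)\mathbf 1\{|y|\le L^2\}.$$

**Proposition III.2.** *There are a set $\mathcal C\subset\operatorname{span}(e_1,e_2)$ of $3L+1$ points and a probability measure $\lambda$ with at most $L^C$ atoms, all of norm at most $2L$, with the following properties.*

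1. *$\int\alpha_0\,d\lambda\ge L^{-C}$ and $\int\alpha_3\,d\lambda=0$.*
2. *In every good state, $p_\omega^\lambda\ge L^{-C}q$ and*
$$p_\omega^\lambda\approx H_{t_1,t_2}+B_\omega-\sum_{c\in\mathcal C}\kappa_c(\omega)\,\varphi_\eta(\cdot-\langle c,X\rangle),$$
*where $H_{t_1,t_2}$ depends only on $(t_1,t_2)$, $|\kappa_c|\le L^C$ and $|B_\omega|\le L^Cq$.*
3. *Set $B_\omega=0$ in the other states. There is one function $\bar B$ with $\mathbb E_{s,v}B_\omega\approx\bar B$ for all $|s|\le L$ and all $v$.*

**Discussion:** We will put heavy components at the points of $\mathcal C$. The direction $u$ then enters in only two ways. The terms $\kappa_c$ slightly reweight the heavy components, and the terms $B_\omega$ average out across blocks.

The construction places the measure $dr/|r|$ on lines through heavy components. This measure is scale invariant, so the direction of a line affects the labels only at the two ends of the range of scales. Noise merges the lower end with the heavy component.

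Cancelling the upper end on average requires lines of negative mass. We cover these by positive lines issuing from a geometric chain of other heavy components. A bundle of aperture $\delta$ supplies mass of order $\delta$ where it is needed, while its own averaged dependence on $u$ has order only $\delta^2$. This gap makes the cancellation possible.

**Theorem III.3.** *There is a constant $A\ge10$ such that, if $d\ge L^A$ and $L^A\le m\le n$, then*
$$\text{(a)}\quad\mathcal E\ge L^{-C}\Delta^2\min\Big\{\frac dn,\frac{m^2d^2}{n^2}\Big\},\qquad\text{(b)}\quad\mathcal E\ge L^{-C}\frac dn\min\{\Delta^2,m^2\zeta^2\}.$$

Part (a) is the main result. Part (b) needs only a block with three points.

## IV. Improving on Least Squares

The identity $\mathbb E[xy]=w^\star$ is Stein's identity for the function $y$. We replace $y$ by a much smaller function that has the same $y$-derivative on most of the data.

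**Proposition IV.1** (after [10]). *Let $\|\hat w_j\|\le2\Delta$ for $j\in[m]$, and let $U=\bigcup_j\{(x,y):|y-\langle\hat w_j,x\rangle|<\tau\}$. There is a Lipschitz function $\psi$ such that, almost everywhere,*
$$0\le\psi\le4m\tau,\qquad\|\nabla_x\psi\|\le4\Delta,\qquad\mathbf 1_U\le\partial_y\psi\le1.$$

The estimator adds independent $\mathcal N(0,\zeta^2)$ noise to the labels, so that they have a density. It then splits the samples into three equal parts.

1. Compute least squares $\hat w_0$ on the first part. Subtract $\langle\hat w_0,x\rangle$ from the remaining labels.
2. With $\tau=C\zeta\sqrt{\log n}$, find a set $U$ as above that contains the whole second part.
3. Output $\hat w_0$ plus the average of $x\psi(x,y)-\nabla_x\psi(x,y)$ over the third part.

**Theorem IV.2.** *If $0<\zeta\le\Delta$ and $m\le n$, then with probability at least $0.99$ the set $U$ exists and*
$$F(\hat w)-F(w^\star)\lesssim\frac{\Delta^2}n+\frac{m^2\zeta^2d\log n}n+\frac{\Delta^2m^2d^2\log^4n}{n^2}.$$

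## Appendix A. Proofs for the Hard Mixture

### A. Proof of Proposition III.1

We use the inequality $\mathrm{KL}(P\|Q)\le(2+\log\sup(P/Q))\,\mathsf h^2(P,Q)$ from [11].

Let $Q_i'$ mix $Q_i$ with the standard Cauchy density, giving the latter weight $\eta$. Then $\mathsf h^2(P_i,Q_i')\le\mathsf h^2(P_i,Q_i)+2\eta$.

Let $S_i$ be the second moment of the noiseless $i$th label given $(x_i,\mathcal F_i)$. Then $\mathbb ES_i\le4L^2$ and $(1+y^2)P_i(y)\le C(1+S_i)/\sigma$. Hence
$$\log\sup(P_i/Q_i')\le3L+\log(1+S_i)\le4L+\eta S_i.$$
Since $\mathsf h^2\le2$, we get $\mathbb E\,\mathrm{KL}(P_i\|Q_i')\le Cd/(nL)$. By the chain rule for mutual information,
$$I(u;\text{samples},W)\le\sum_iI(\mathcal F_i;y_i\mid x_i,W)\le\sum_i\mathbb E\,\mathrm{KL}(P_i\|Q_i')\le Cd/L.$$
By Fano's inequality, every estimator of $w^\star$, even one given $W$, errs by at least $|\mu|/4$ with probability at least $1/2$.

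It remains to pass to the original model. Put $\theta=\min\{\Delta/(16L),\zeta/(2\sigma)\}$ and draw independent $R_i\sim\sqrt{\chi_d^2/d}$. Replace $(x_i,y_i)$ by $(R_ix_i,\theta R_iy_i)$. The covariates are now standard Gaussian, and the regressors are multiplied by $\theta$.

Except with probability $(n+3M)e^{-d/2}$, all $R_i$ and all $\|g_{jk}\|$ are at most $2$. The regressors then have diameter at most $\Delta$, and we can add Gaussian noise to bring each noise variance to exactly $\zeta^2$. Applying an estimator for the original model to these data shows that $\mathcal E\ge\theta^2\mu^2/32$. ∎

### B. Proof of Proposition III.2

Put $\delta=L^{-40}$, $r_0=\eta^2$ and $R=L^7$. For $\alpha\in\mathbb R^4$, write $\bar\alpha=(\alpha_1,\alpha_2,\alpha_3)$.

**The measures.** The *line* $\Lambda(c,z,\ell)$ is the image of the measure $dr/(2|r|)$ on $r_0\le|r|\le\ell$ under $r\mapsto c+rz$. For $\ell\le1$ it has mass at most $2L$, and its barycenter is $c$.

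Let $c_k=e_1-2^{-k}\delta e_2$ and $\mathcal C=\{e_1,c_1,\dots,c_{3L}\}$. Let $b$ be uniform on $\{b\in[-1,1]^4:b_2=0,\ |b_3|\ge1/4\}$, a set of three-dimensional volume $6$. For a function $f$ of $z=(z_0,z_1,z_2)\in[-1,1]^3$ with $\int f=0$, define
$$\lambda_{\rm base}=\sum_{k=1}^{3L}\mathbb E_b\,\Lambda(c_k,e_2+\delta b,\delta),\qquad\lambda_f=\int\Lambda(e_1,(z,1),\delta^3)f(z)\,dz,$$
$$\lambda_{\rm sig}=\tfrac12\sum_\pm[e_1+\delta^2e_0\pm\delta e_3],\qquad\lambda_{\rm bg}=\tfrac12\sum_\pm[\pm Le_3].$$
Their sum has mass between $2$ and $7L^2$. It integrates $\alpha_0$ to $\delta^2$ and $\alpha_3$ to $0$. We will choose $f$, discretize the sum and normalize it.

**Positivity.** We claim that
$$\|f\|_\infty\le\delta/2000\quad\Longrightarrow\quad\lambda_{\rm base}+\lambda_f\ge0.\tag{1}$$
The measure $\lambda_f$ lives on points $e_1+\beta$ with $r_0\le|\beta_3|\le\delta^3$ and all $|\beta_i|\le|\beta_3|$. Its density there is at most $\|f\|_\infty/(2\beta_3^4)$ in absolute value.

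Given such a $\beta$, choose $k\in[3L]$ so that $h=2^{-k}\delta$ satisfies $\delta h/3\le|\beta_3|\le2\delta h/3$. Then $e_1+\beta=c_k+r(e_2+\delta b)$ with
$$r=h+\beta_2,\qquad b_i=\beta_i/(\delta r)\quad(i=0,1,3).$$
Since $|r-h|\le\delta h$, both $r$ and $b$ lie in their allowed ranges. The Jacobian of $(r,b)\mapsto\beta$ is $(\delta r)^3$, and $\delta r\le4|\beta_3|$. So the density of $\lambda_{\rm base}$ at this point is at least
$$\frac1{12r(\delta r)^3}\ge\frac{\delta}{3072\,\beta_3^4}.$$
This proves (1).

**The labels of one line.** Let $D=|\langle z,X\rangle|$. The image of $\Lambda=\Lambda(c,z,\ell)$ under $\alpha\mapsto\langle\alpha-c,X\rangle$ has density
$$\frac{\mathbf 1\{r_0D\le|r|\le\ell D\}}{2|r|}=\frac{\mathbf 1\{r_0\le|r|\le\ell\}}{2|r|}+k_\ell(r)-k_{r_0}(r),$$
where
$$k_\ell(r)=\frac{\mathbf 1\{|r|\le\ell D\}-\mathbf 1\{|r|\le\ell\}}{2|r|}.$$
We have $\int k_{r_0}=\log D$ and $\int|rk_{r_0}(r)|\,dr=r_0|D-1|$. Also $\|\varphi_\eta(\cdot-r)-\varphi_\eta\|_1\le|r|/\eta$.

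Convolve with $\varphi_\eta$, translate by $\langle c,X\rangle$ and average over $t_3$. In every state, up to an $L^1$ error of $\eta\,\mathbb E_{t_3}|D-1|$,
$$p_\omega^\Lambda=H^\Lambda+B^\Lambda_\omega-(\mathbb E_{t_3}\log D)\,\varphi_\eta(\cdot-\langle c,X\rangle).\tag{2}$$
Here $H^\Lambda$ comes from the first term and depends only on $(t_1,t_2)$, while $B_\omega^\Lambda$ comes from $k_\ell$.

All our lines have $\|z\|\le2$ and $|z_3|\ge\delta/4$. Thus $\Pr_{t_3}(D\le a)\le Ca/\delta$ for all $a>0$, which gives $|B_\omega^\Lambda|\le C/(\delta\ell)\le L^C$ in every state. In good states, $|\mathbb E_{t_3}\log D|\le L^C$, and Gaussian tails show that $B_\omega^\Lambda$ has negligible $L^1$ norm outside $[-3L,3L]$. The density $p_\omega^{\lambda_{\rm sig}}$ satisfies the same two bounds as $B_\omega^\Lambda$.

Integrate (2) over the lines of $\lambda_{\rm base}+\lambda_f$. This defines $H$ and the $\kappa_c$. Let $B'_\omega$ be the integral of the $B_\omega^\Lambda$ plus $p_\omega^{\lambda_{\rm sig}}$.

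**Averaging over a block.** Under $\mathbb E_{s,v}\mathbb E_{t_3}$, the vector $(t_1,t_2,t_3)$ is standard normal. Hence (2) gives, for $|s|\le L$,
$$\mathbb E_{s,v}[H+B'_\omega]\approx\big(V(s,\cdot)\varphi\big)*\varphi_\eta,\tag{3}$$
where $V=V_{\rm base}+V_{\rm sig}+V_f$ is assembled as follows. A point mass at $\alpha$ contributes
$$V_\alpha(s,y)=\varphi_{\|\bar\alpha\|}(y-\alpha_0s)/\varphi(y).$$
A line contributes
$$\int V_\alpha\,d\Lambda(\alpha)+V_c(s,y)\,\mathbb E[\log D\mid\langle c,X\rangle=y].$$
Let $G(t)=\mathbb E\log|t+Z|$ for $Z\sim\mathcal N(0,1)$. The last conditional expectation equals
$$\log\theta+G\Big(\frac{z_0s+\langle z,c\rangle y/\|c\|^2}{\theta}\Big),\qquad\theta^2=\|\bar z\|^2-\frac{\langle z,c\rangle^2}{\|c\|^2}.\tag{4}$$
By Lemma D.1, $G$ is even and entire. So all these contributions are entire in $(s,y)$ and invariant under $(s,y)\mapsto(-s,-y)$.

**Choosing $f$.** We now remove the dependence of $V$ on $s$. Let $\mathcal A$ be the real Banach space of bounded holomorphic functions on $\{|s|,|y|<R\}\subset\mathbb C^2$ that have this invariance and are real at real points. It carries the supremum norm.

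Expanding the exponent of $V_\alpha$ shows that, for complex $s,y$ and $0\le a\le1$,
$$|y|\le R,\quad\big|\|\bar\alpha\|-1\big|\le a/R^2,\quad|\alpha_0s|\le a/R\quad\Longrightarrow\quad|V_\alpha-1|\le Ca.\tag{5}$$

On the base lines and at their centers, $|\alpha_0|\le\delta^2$ and $|\|\bar\alpha\|-1|\le C\delta^2$. In (4), these lines have $|z_0|\le\delta$, $|\langle z,c\rangle|\le2\delta$ and $\theta\in[1/2,2]$. Therefore $|V_{\rm base}|\le CL^2$ on $\{|s|\le1/\delta,\ |y|\le R\}$.

By the symmetry of $b_0$, the function $V_{\rm base}$ is even in $s$ alone. The Schwarz lemma for a double zero now gives
$$|V_{\rm base}(s,y)-V_{\rm base}(0,y)|\le CL^2\delta^2R^2\qquad(|s|,|y|\le R).$$
By (5), $|V_{\rm sig}|\le C$ for $|s|\le1/(\delta^2R)$ and $|y|\le R$. The ordinary Schwarz lemma bounds the corresponding difference by $C\delta^2R^2$. Put $V_1=V_{\rm base}+V_{\rm sig}$ and $T_0(s,y)=V_1(s,y)-V_1(0,y)$. We have shown that
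$$T_0\in\mathcal A,\qquad\|T_0\|\le CL^{16}\delta^2.$$

Since $\lambda_f$ has total mass zero, $V_f=\mathsf Kf+\mathsf Sf$, where
$$\mathsf Kf=\int(V_\alpha-1)\,d\lambda_f,\qquad\mathsf Sf(s,y)=\int f(z)\,\mathbb E\,G(z_0s+z_1y+z_2Z)\,dz.$$
Applying (5) at $\alpha=e_1+r(z,1)$ with $a=2|r|R^2$ gives $\|\mathsf Kf\|\le C\delta^3R^2\|f\|_\infty$ in $\mathcal A$.

Lemma D.1 provides a linear approximate inverse $T\mapsto f_T$ of $\mathsf S$, with $\int f_T=0$ and $\|f_T\|_\infty\le L^{19}\|T\|$. The operator $T\mapsto\mathsf Kf_T$ thus has norm below $1/2$. A Neumann series solves
$$T+\mathsf Kf_T=-T_0,\qquad\|T\|\le2\|T_0\|.$$
Take $f=f_T$. Then $\|f\|_\infty\le CL^{35}\delta^2\le\delta/2000$, so (1) applies. By Lemma D.1,
$$|V(s,y)-V_1(0,y)+T(0,0)|\le\eta\qquad\text{for real }|s|,|y|\le L.$$
For $|s|\le L$, the integral of $|V(s,\cdot)|\varphi$ over $|y|>L$ is negligible, by Gaussian tails and $|G(t)|\le C(1+|t|)$. Also $\mathbb E_{s,v}H$ does not depend on $(s,v)$. So (3) shows that $\mathbb E_{s,v}B'_\omega$ is within negligible $L^1$ distance of one fixed function.

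**The background.** The density $p_\omega^{\lambda_{\rm bg}}$ is the average of the two densities $\mathcal N(\pm L\bar t,L^2v+\eta^2)$. In good states it lies between $c\,q$ and $Cq$ on $[-L^2,L^2]$, because $|\bar t|\le1/L$ and $1-v\le L^{-4}$. Its $\mathbb E_{s,v}$-average does not depend on $(s,v)$. In good states define
$$B_\omega=B'_\omega\mathbf 1_{[-3L,3L]}+p_\omega^{\lambda_{\rm bg}}\mathbf 1_{[-L^2,L^2]}.$$
The discarded tails are negligible. Since $q\gtrsim1/L$ on $[-3L,3L]$, we have $|B_\omega|\le L^Cq$.

The right side has $L^1$ norm at most $L^C$ in every state. For $|s|\le L$, the states that are not good have probability at most $6e^{-L^2/2}$. Setting $B_\omega=0$ on them therefore changes its average negligibly. Properties 2 and 3 now hold for the sum of the four measures.

**Reducing to finitely many atoms.** On the support of the positive measure $\lambda_{\rm base}+\lambda_f$, we have $\delta r_0/4\le|\alpha_3|\le1$, and $\|\alpha-c\|\le8|\alpha_3|/\delta$ for some $c\in\mathcal C$. Split this set according to $c$ and the dyadic scale of $|\alpha_3|$, and then by a grid. This gives at most $L^C$ cells, each of diameter at most $L^{-2}$ times the infimum of $|\alpha_3|$ on it.

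By Tchakaloff's theorem [12], the measure on each cell has the same moments of degree at most $L$ as a positive measure on at most $(L+1)^4$ points of that cell. Make this replacement in every cell.

To bound its effect, fix a good state. The function $p_\omega^{[\alpha]}$ is the Gaussian density with mean $\alpha_0s+\alpha_1t_1+\alpha_2t_2+\alpha_3\bar t$ and variance $\eta^2+v\alpha_3^2$. For $\alpha,\alpha'$ in one cell, evaluate this formula at $\alpha'+\xi(\alpha-\alpha')$, with complex $|\xi|\le e$. The mean moves by $O(1/L)$ standard deviations, and the variance by a factor $1+O(L^{-2})$. So the $L^1$ norm stays below $C$.

By Cauchy's estimate, the $j$th Taylor coefficient in $\xi$ has $L^1$ norm at most $Ce^{-j}$. This coefficient is a polynomial of degree $j$ in $\alpha$. The replacement preserves the integrals of the terms with $j\le L$, so it changes $p_\omega$ negligibly.

It also preserves mass and first moments, and leaves $\lambda_{\rm bg}$ in place. Dividing by the total mass completes the proof. ∎

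### C. Proof of Theorem III.3(a)

Take $\lambda$ from Proposition III.2 and $\lambda_0$ uniform on $\mathcal C$. Choose $A$ so that a block has at most $L^A$ atoms. Put
$$M=\lfloor m/L^A\rfloor,\qquad\sigma=\eta,\qquad\varepsilon=L^{-A'}\min\{\sqrt{d/n},\ Md/n\},$$
where $A'\ge6$ is a constant chosen below.

**Conditioning on the past.** Let $\mathcal F_i$ contain $u$ and $W$. For each earlier sample, let it also contain the covariate $x$, the noise, the block $j$, the point $\alpha$ and, if $\alpha_3\ne0$, the measurement $\langle g_{j3},x\rangle$.

Let $\Pi_j$ project onto the span of the covariates at which $g_{j3}$ has been measured. Given $(x_i,\mathcal F_i)$, the variable $\langle g_{j3},x_i\rangle$ is normal with mean and variance
$$\bar t_j=\langle\Pi_jg_{j3},x_i\rangle,\qquad v_j=1-\|\Pi_jx_i\|^2/d.$$
With $s=\langle u,x_i\rangle$ and $t_{jk}=\langle g_{jk},x_i\rangle$, this defines $\omega_j$ and $X_j$ for each block. Then
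$$P_i=(1-\varepsilon)p_0+\frac\varepsilon M\sum_jp^\lambda_{\omega_j},\qquad p_0=\frac1{M|\mathcal C|}\sum_{j,c}\varphi_\eta(\cdot-\langle c,X_j\rangle).$$

The rank of $\Pi_j$ is dominated by a binomial variable of mean $n\varepsilon/M\le dL^{-6}$. It exceeds $dL^{-5}$ with probability at most $2^{-dL^{-5}}$. By concentration on the sphere, $\|\Pi_jx_i\|\le\sqrt{\operatorname{rank}\Pi_j}+L$ except with probability $Ce^{-cL^2}$. Thus, outside an event of negligible probability,
$$|s|\le L,\qquad v_j\ge1-L^{-4}\quad\text{for all }j.\tag{6}$$

Now condition on $u$, on $x_1,\dots,x_i$, and on the earlier blocks and points. This fixes $s$ and the $v_j$. The triples $(t_{j1},t_{j2},\bar t_j)$ are then independent across $j$, with the laws that define $\mathbb E_{s,v_j}$. In particular, all states are good except with negligible probability.

Define
$$J=\frac\varepsilon M\sum_j\big(B_{\omega_j}-\mathbb E_{s,v_j}B_\omega\big)$$
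on the event (6), and $J=0$ elsewhere. By this conditional independence,
$$\mathbb EJ(y)^2\le L^C\varepsilon^2q(y)^2/M.\tag{7}$$

**Bounding the Hellinger distance.** Let $Q_i=\mathbb E[P_i\mid x_i,W]$. Use primes for a conditionally independent copy given $(x_i,W)$. By convexity,
$$\mathbb E\,\mathsf h^2(P_i,Q_i)\le\mathbb E\,\mathsf h^2(P_i,P_i')\le\mathbb E\int\frac{(P_i-P_i')^2}{P_i+P_i'}.$$
Suppose all states in both copies are good. The copies share $p_0$, every $H_{t_{j1},t_{j2}}$ and every $\langle c,X_j\rangle$. Properties 2 and 3 therefore give
$$P_i-P_i'=J_0+J-J'+E,$$
where $J_0$ collects the $\kappa_c$ terms, $|J_0|\le L^C\varepsilon p_0$, and $E\approx0$. They also give $P_i\ge p_0/2+\varepsilon L^{-C}q$.

Considering separately whether $|E|\ge|P_i-P_i'|/2$, we have pointwise
$$\frac{(P_i-P_i')^2}{P_i+P_i'}\le2|E|+\frac{12(J_0^2+J^2+J'^2)}{P_i}.$$
Integrating and using (7), we find that, up to a negligible term,
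$$\mathbb E\,\mathsf h^2(P_i,Q_i)\le L^C\Big(\varepsilon^2+\frac\varepsilon M\Big)\le2L^{C-A'}\frac dn.$$
Here $C$ does not depend on $A'$. For large $A'$, Proposition III.1 applies. Since $\mu\ge\varepsilon L^{-C}$ and $\zeta/\eta\ge\Delta$, it gives (a). ∎

### D. Proof of Theorem III.3(b)

Take $\lambda_0=[Le_1]$ and $\lambda=\frac12[e_0+e_3]+\frac12[e_0-e_3]$, with
$$M=\lfloor m/3\rfloor,\qquad\sigma=L^3/M,\qquad\varepsilon=L^{-2}\sqrt{d/n}.$$
Let $\mathcal F_i$ contain $u$, all $g_{jk}$ and the earlier samples. Then $P_i=(1-\varepsilon)p_0+\varepsilon p_1$, where $p_0$ and $p_1$ are the label densities from $\lambda_0$ and $\lambda$. Take $Q_i=p_0$.

Cover $[-3L,3L]$ by consecutive intervals of length $\sigma$. The $M$ centers $Lt_{j1}$ are independent $\mathcal N(0,L^2)$ variables, so each interval contains at least $cL^2$ of them in expectation. By Chernoff's bound, $p_0\ge c/L$ on $[-3L,3L]$ except with negligible probability.

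The expected mass of $p_1$ outside this interval is negligible. Independence of the blocks gives $\mathbb E\int p_1^2\le C(1+1/(M\sigma))\le C$. Finally,
$$(\sqrt{P_i}-\sqrt{p_0})^2\le2\varepsilon^2p_0+2\min\{\varepsilon p_1,\ \varepsilon^2p_1^2/p_0\}.$$
So $\mathbb E\,\mathsf h^2(P_i,Q_i)\le CL\varepsilon^2$, up to a negligible term. Proposition III.1 with $\mu=\varepsilon$ gives (b). ∎

## Appendix B. Proofs for Improving on Least Squares

### A. Proof of Proposition IV.1

Consider curves $\gamma:(-\infty,b]\to\mathbb R^d$ with Lipschitz constant at most $1/(4\Delta)$. Define
$$\psi(x,y)=\sup_{b\ge y,\ \gamma(b)=x}\Big(\operatorname{Leb}\{t\le b:(\gamma(t),t)\in U\}-(b-y)\Big).$$
Along such a curve, $t-\langle\hat w_j,\gamma(t)\rangle$ increases at rate at least $1/2$. The curve therefore spends time at most $4\tau$ in each slab, and $0\le\psi\le4m\tau$.

A curve ending at $x$ can be extended to $x'$ in time $4\Delta\|x-x'\|$. So $\psi$ is $4\Delta$-Lipschitz in $x$.

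Let $y<y'$. Every curve allowed for $y'$ is allowed for $y$, so $\psi(x,y')\le\psi(x,y)+y'-y$. Conversely, take a curve allowed for $y$, and if $b<y'$ extend it by a constant up to time $y'$. Its value for $y'$ is at least its old value for $y$. The value increases by exactly $y'-y$ if $\{x\}\times[y,y']\subset U$. Since $U$ is open, the bounds on $\partial_y\psi$ follow. ∎

### B. Proof of Theorem IV.2

Each of the following three steps fails with probability at most $0.001$.

- By Lemma D.2 and $n\ge C_0d$, we have $\|\hat w_0-w^\star\|\le\Delta$. After centering, all regressors have norm at most $2\Delta$.
- All noises in the second part are smaller than $\tau$ in absolute value. The true regressors then give a valid $U$.
- Every valid $U$ has $\Pr((x,y)\notin U)\le Cmd\log^2n/n$.

The last step uses two facts from [13]. Unions of $m$ slabs have VC dimension $O(md\log(2m))$. In a class of VC dimension $D$, with probability $0.999$, every set containing all of $N$ samples misses probability at most $CD\log N/N$.

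Condition on the first two parts, and work in centered coordinates. Since $(x,y)$ has a density, $\psi$ is almost surely differentiable at $(x,y)$. Gaussian integration by parts for $x\mapsto\psi(x,\langle w,x\rangle+\xi)$ gives
$$\mathbb E[x\psi-\nabla_x\psi]=\mathbb E[w\,\partial_y\psi].$$
The bias of the estimator therefore has norm at most $2\Delta\Pr((x,y)\notin U)$. Also
$$\mathbb E\|x\psi-\nabla_x\psi\|^2\le32dm^2\tau^2+32\Delta^2.$$
Markov's inequality for the squared error of the average completes the proof. ∎

## Appendix C. Proofs for Minimax Rates

### A. Proof of Theorem II.3

**Upper bound.** If $md\ge n$, use Lemma D.2. Otherwise, split the data into three parts of size $N=\lfloor n/3\rfloor$ and center with the first, as above. Merge equal regressors.

Almost surely, $d+1$ samples have a common exact linear fit only if they come from one component. Indeed, for regressors $w_1,\dots,w_{d+1}$ with $w_1\ne w_{d+1}$, the determinant with rows $(x_i,\langle w_i,x_i\rangle)$ is a nonzero polynomial in the $x_i$. To see this, take $x_1,\dots,x_d$ to be a basis with $\langle w_1-w_{d+1},x_1\rangle\ne0$, and $x_{d+1}=x_1$.

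The second part thus reveals exactly the regressors sampled more than $d$ times in it. The expected weight of the others is at most $m(d+1)/N$, because
$$a\Pr(\mathrm{Bin}(N,a)\le d)\le a(d+1)\,\mathbb E\frac1{1+\mathrm{Bin}(N,a)}\le\frac{d+1}N.$$
For a sample in the third part, record the revealed regressor that fits it, if there is one. Otherwise record $xy$. This statistic is unbiased for $w^\star$. Its second moment, averaged over the second part, is at most $4\Delta^2(1+(d+2)m(d+1)/N)$. Average it and apply Markov's inequality.

**Lower bound.** Take two known regressors at distance $\Delta$, with weights $\frac12\pm c/\sqrt n$. Le Cam's two-point method gives $\mathcal E\gtrsim\Delta^2/n$.

Next let $M=\min\{m-1,\lfloor n/d\rfloor\}$. Draw $M$ regressors independently from the sphere of radius $\Delta/2$. Give each weight $a=d/(4n)$, put the remaining weight at $0$, and reveal the component of every sample.

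Let $w_j^\perp$ be the part of the $j$th regressor orthogonal to its own covariates, and put $Y=a\sum_jw_j^\perp$. Changing the sign of any $w_j^\perp$ preserves the prior and the data. So, given the data and the pair $\pm Y$, any estimator errs by at least $\|Y\|$ with probability at least $1/2$.

Put $S=Ma^2\Delta^2/4$. Each of the $M$ components has $d/4$ samples on average, so $\mathbb E\|Y\|^2\ge3S/4$. The sign symmetry gives $\mathbb E\|Y\|^4\le3S^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge3S/8$ with probability at least $3/64$. Since $3/128>0.01$,
$$\mathcal E\gtrsim S\asymp\Delta^2\min\{d/n,\ md^2/n^2\}.\qquad∎$$

### B. Proof of Theorem II.1

For the upper bound, use Lemma D.2 if the minimum in $\rho$ equals $\Delta^2$. Otherwise $\zeta\le\Delta$ and $m\le n$, and Theorem IV.2 applies.

For the lower bound, we may assume $m\le n$, since larger $m$ does not change $\rho$. The classical bound for one Gaussian regression gives $\mathcal E\gtrsim\zeta^2d/n$. The lower bound of Theorem II.3 also holds with Gaussian noise, because a learner can add noise to noiseless data.

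If $d<L^A$ or $m<L^A$, these two bounds already give $\mathcal E\ge L^{-C}\rho$. Otherwise, combine them with Theorem III.3 and the inequality $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$. ∎

Corollary II.2 follows by dividing $\rho$ by $\Delta^2d/n$.

## Appendix D. Additional Technical Lemmas

**Lemma D.1.** *The function $G(t)=\mathbb E\log|t+Z|$ is even, extends to an entire function, and satisfies $|G(t)|\le C(1+|t|)$ on $\mathbb R$. Moreover, there is a linear map $T\mapsto f_T$ from $\mathcal A$ to polynomials on $[-1,1]^3$ such that $\int f_T=0$, $\|f_T\|_\infty\le L^{19}\|T\|$, and*
$$|\mathsf Sf_T(s,y)-T(s,y)+T(0,0)|\le\eta\|T\|\qquad\text{for real }|s|,|y|\le L.$$

*Proof.* The Fourier representation of the logarithm gives
$$G(t)=G(0)+\int_0^\infty(1-\cos kt)\,e^{-k^2/2}\,\frac{dk}k.$$
This proves the first assertions. For $j\ge1$, it also gives $|G^{(j)}|\le2\sqrt{j!}$ on $\mathbb R$, and $|G^{(2j)}(0)|=2^{j-1}(j-1)!\ge1$.

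Write $T=\sum T_{ab}s^ay^b$. Only even $a+b$ occur, and $|T_{ab}|\le\|T\|R^{-a-b}$. Let $N=L^3$. On polynomials $p(z_0,z_1,z_2)$ of total degree at most $N$, define
$$\Phi(p)=\sum_{\substack{0<a+b\le N\\a+b\text{ even}}}\frac{T_{ab}}{G^{(a+b)}(0)}\,\partial_0^a\partial_1^bp(0).$$
By Markov's inequality for polynomials, each derivative multiplies the supremum norm on the cube by at most $N^2\le R/2$. Hence $|\Phi(p)|\le4\|T\|\|p\|_\infty$.

Let $(p_j)$ be the orthonormal basis of this space formed by products of Legendre polynomials. It has at most $(N+1)^3$ elements, and $\|p_j\|_\infty^2\le(N+1)^3$. Put $f_T=\sum_j\Phi(p_j)p_j$. Then $\int f_Tp=\Phi(p)$ on this space, so $\int f_T=0$. Also
$$\|f_T\|_\infty\le4(N+1)^6\|T\|\le L^{19}\|T\|.$$

Let $G_N$ be the Taylor polynomial of $G$ of degree $N$. For every $t$,
$$\int f_T(z)\,G_N(z_0s+z_1y+z_2t)\,dz=\sum_{0<a+b\le N}T_{ab}s^ay^b.$$
Suppose $|s|,|y|,|t|\le L$. The right side is within $e^{-N}\|T\|$ of $T(s,y)-T(0,0)$. On the left,
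$$|G-G_N|\le\frac{2(3L)^{N+1}}{\sqrt{(N+1)!}}\le e^{-N}.$$
Now average over $t=Z$. The event $|Z|>L$ contributes at most $L^Ce^{-L^2/2}\|T\|$. The total error is at most $\eta\|T\|$. ∎

The last lemma is the bound of [1] in expectation. We include a proof valid for all $n\ge Cd$.

**Lemma D.2.** *If $n\ge Cd$, least squares satisfies $\mathbb E\|\hat w-w^\star\|^2\lesssim(\zeta^2+\Delta^2)d/n$.*

*Proof.* Let $S=\sum_ix_ix_i^\top$, $S_i=S-x_ix_i^\top$ and $\Sigma=\operatorname{Cov}(w)$, so that $\operatorname{tr}\Sigma\le\Delta^2$. Given the covariates, the residuals $y_i-\langle w^\star,x_i\rangle$ are independent and centered, with variances at most $\zeta^2+x_i^\top\Sigma x_i$.

The Sherman–Morrison formula gives $\|S^{-1}x_i\|\le\|S_i^{-1}x_i\|$. The matrix $S_i$ is independent of $x_i$, and the inverse Wishart moment formula gives
$$\mathbb ES_i^{-2}=\frac{n-2}{(n-d-1)(n-d-2)(n-d-4)}\,I_d\preceq\frac C{n^2}I_d.$$
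Therefore
$$\mathbb E\|\hat w-w^\star\|^2\le\frac Cn\,\mathbb E\big[(\zeta^2+x^\top\Sigma x)\|x\|^2\big]\le\frac Cn\big(\zeta^2d+(d+2)\Delta^2\big).\qquad∎$$
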